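# Fair Correlation Clustering with Ratio Ranges on Many Colors Is Hard to Approximate Below 1 + 2/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for fair correlation clustering on complete unweighted graphs, in the two models of Ahmadi, Galhotra, Saha and Schwartz. Every vertex has a color, one color is called red, and the objective is to minimize disagreements.

In the range model, a cluster must hold between $p$ and $q$ vertices of each other color per red vertex. For all fixed $p<q$ and an unbounded number of colors, we show that every approximation ratio below $1+2/e\approx1.736$ is NP-hard, even when the positive edges form disjoint cliques. The best earlier bound we know is $24/23$. The new bound exceeds the ratios achievable without fairness, so these constraints make correlation clustering strictly harder to approximate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

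The constant is tight in the regime that the reduction uses. If only the lower bounds are enforced, a randomized algorithm comes within $1+2/e+\varepsilon$ of any feasible clustering whose clusters have nearly equal size $s$ and whose cost is a small enough fraction of $s^2$. In the exact model with two colors and ratio $1:p$, where $p$ is part of the input, we rule out ratio $1.115$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

When a clustering of people informs decisions about them, it is natural to ask that every demographic group be represented in every cluster. Chierichetti et al. [14] formalized this for $k$-center and $k$-median. Ahmadi, Galhotra, Saha and Schwartz [3] and Ahmadian et al. [4] brought it to correlation clustering. There, each pair of vertices is labeled positive or negative, and a clustering pays for each positive pair it separates and each negative pair it joins.

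The models of [3] measure all colors against one distinguished color, which we call red. In the *exact model*, each cluster has exactly $p_j$ vertices of color $j$ per red vertex. In the *range model*, this ratio may lie anywhere in $[p_j,q_j]$. The algorithms of [3] cluster the red vertices with an unconstrained $\alpha$-approximation and attach the others through matchings. With $\ell$ colors besides red, their analysis of the range model gives ratio $O(\ell^2\max_j q_j^2)$, and they ask for better bounds.

We ask how far such improvements can go. One might hope that fairness costs nothing in approximability, so that ratio $\alpha+\varepsilon$ is achievable. We show that this fails in the range model, already for the range $[1,2]$ used in the experiments of [3].

### 1.1 Contributions & Roadmap

Call a clustering *lower-fair* if each cluster has a red vertex and meets the lower bounds $p_j$. Every fair clustering is lower-fair. Section 4 proves our main result for the range $[1,2]$ as a warm-up, and Section 5.1 treats all ranges.

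**Theorem 1.** *Fix integers $1\le p<q$ and $\varepsilon>0$. When the number of colors is part of the input and every non-red color has range $[p,q]$, fair correlation clustering is NP-hard to approximate within $1+2/e-\varepsilon$. This holds even if the positive edges form disjoint cliques and the output only has to be lower-fair.*

The unconstrained problem has a randomized $(1.485+\varepsilon)$-approximation [9], so the two problems have different approximation thresholds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On our instances and all their induced subgraphs, unconstrained clustering is trivial. Hence even an exact subroutine for the red vertices would not help.

Section 5.2 gives a weaker bound for two colors.

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, fair correlation clustering with two colors and exact ratio $1:p$, where $p$ is part of the input, has no polynomial-time approximation with a constant ratio below $\frac32-\frac{2}{3\sqrt3}\approx1.1151$.*

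Call a clustering with smallest cluster size $s$ *$\delta$-tidy* if all its clusters have size at most $(1+\delta)s$ and it has at most $\delta s^2$ disagreements in total. The solutions planted by the reduction for Theorem 1 are of this kind. Section 5.3 shows that $1+2/e$ is exactly the price of competing with them.

**Theorem 3.** *For every $\varepsilon>0$ there are $\delta>0$ and a randomized polynomial-time algorithm with the following guarantee. If an $n$-vertex instance has a $\delta$-tidy lower-fair clustering of cost $W$, then with probability at least $1-2^{-n}$ the algorithm returns a lower-fair clustering of cost at most $(1+2/e+\varepsilon)W$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\delta>0$ allows the factor $1+2/e-\varepsilon$.*

The output is fair whenever each color has either an exact ratio or a vacuous upper bound. We do not prove a matching upper bound for arbitrary instances.

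## 2 Related Work

Correlation clustering was introduced by Bansal, Blum and Chawla [7]. Charikar, Guruswami and Wirth [13] proved APX-hardness and gave a deterministic $4$-approximation. Cao et al. [9] obtained ratio $1.485+\varepsilon$, and hardness $24/23-\varepsilon$ under randomized reductions. Recent preprints lower the ratio to $1.3865+\varepsilon$ [20] and then round the cluster LP within $4/3$ [17]. With explicit must-link and cannot-link pairs, factor $2-\varepsilon$ is hard under the Unique Games Conjecture [1, 6].

Ahmadi et al. [3] prove NP-hardness of the fair problem by giving each vertex a twin of the other color. The same construction carries the bound $24/23$ over to ratio $1:1$. We know of no larger bound for either of their models. Casel et al. [10] prove NP-hardness on forests, also for relaxed fairness. Schwartz and Zats [24] rule out any finite ratio on incomplete graphs. Algorithms that may violate the constraints appear in [5, 19].

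When the positive edges form disjoint cliques, the task is to find the fair clustering closest to a given one. Chakraborty et al. study this for exact ratios. They obtain constant factors for two colors [11], and NP-hardness and ratio $O(\ell^{3.81})$ for more [12]. Theorem 1 applies to the range version of their problem.

The constant $1+2/e$ is familiar from $k$-median. There, hardness follows from Feige's coverage theorem [18] by the method of Guha and Khuller [21] and Jain, Mahdian and Saberi [22], and a matching parameterized algorithm uses submodularity [15]. We borrow this plan. Those reductions write the set system into the distances. A signed graph cannot do so cheaply, since a vertex attached to many clusters pays for all but one of them. We write the set system into the color counts instead.

Theorem 2 starts from the hypergraph problem of [16], which also underlies the bound $24/23$. Theorem 3 uses pipage rounding [2] and a cleaning step like the preclustering of [9].

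## 3 Preliminaries

An instance is a signed complete graph $G$ on a set $V$ of $n$ vertices, with color classes $V_0,\dots,V_\ell$ and integers $1\le p_j\le q_j$ for $j\ge1$. Color $0$ is red. Write $n_j(C)=|C\cap V_j|$. A nonempty set $C$ is *fair* if
$$p_j\,n_0(C)\le n_j(C)\le q_j\,n_0(C)\qquad\text{for all } j\ge1.$$
It is *lower-fair* if $n_0(C)\ge1$ and the left inequalities hold. A clustering is fair or lower-fair if all its clusters are. Its *cost* is its number of disagreements.

As in [3], we assume that $V$ is fair. A lower-fair clustering then meets the upper bound for color $j$ if $q_j\ge n$. It also does so if $p_j=q_j$, because its lower bounds sum to an equality.

All our proofs compare a clustering with disjoint sets $K_1,\dots,K_m$ called *cores*. Let $K$ be their union, and call the vertices outside $K$ *loose*. The cores are *perfect* if a pair inside $K$ is positive exactly when it lies within one core. Let $\Gamma(v)$ consist of $v$ and its positive neighbors, put $K_\bot=\emptyset$, and define
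$$c_v(i)=|(\Gamma(v)\cap K)\,\triangle\,K_i|\qquad\text{for } i\in[m]\cup\{\bot\}.$$

Consider a clustering with $m$ distinct designated clusters $C_1,\dots,C_m$. Set $\sigma(v)=i$ for $v\in C_i$, and $\sigma(v)=\bot$ for all other vertices. The set of *displaced* vertices and the *linear cost* are
$$M=V\setminus\bigcup_i(K_i\cap C_i),\qquad \operatorname{lin}=\sum_v c_v(\sigma(v)).$$

**Lemma 1.** *If the cores are perfect, then $|\operatorname{cost}-\operatorname{lin}|\le|M|^2$.*

*Proof.* Vertices outside $M$ contribute nothing to $\operatorname{lin}$ and have no disagreements among themselves. For $v\in M$ and $u\notin M$, the pair $uv$ is a disagreement exactly when $u\in(\Gamma(v)\cap K)\triangle K_{\sigma(v)}$. So the number of such disagreements lies between $\operatorname{lin}-|M|^2$ and $\operatorname{lin}$. At most $|M|^2$ further disagreements lie inside $M$. ∎

**Lemma 2.** *Let $K_1,\dots,K_m$ be disjoint sets of size at least $s$. Suppose a clustering differs from the partition $\{K_i\}$ on at most $W\le s^2/100$ pairs inside their union. Then it has distinct clusters $C_1,\dots,C_m$ with $\sum_i|K_i\setminus C_i|\le4W/s$.*

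*Proof.* Let $C_i$ be a cluster with the largest intersection with $K_i$. Each vertex of $K_i\setminus C_i$ is separated from at least $s/2$ vertices of $K_i$. Each pair is counted at most twice, which gives the bound. In particular $|K_i\cap C_i|\ge24s/25$. If $C_i=C_{i'}$ for some $i\ne i'$, more than $W$ pairs would be wrongly joined. ∎

We use two known hardness results.

**Fact 1** (Feige [18], in the form given by the proof of Theorem 5.3). *Fix $\eta>0$. Given a set $U$ of size $N$, an integer $k$, and subsets $A_1,\dots,A_m$ of size $N/k$ each, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the sets partition $U$.*
- *No: any $k$ of the sets cover at most $(1-1/e+\eta)N$ elements.*

**Fact 2** ([16]; with the balance condition, [23, Theorems 2.5 and 2.6]). *Fix $\eta>0$. Given a $3$-uniform hypergraph with $m$ vertices and $h$ hyperedges, the following cases cannot be distinguished in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

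- *Yes: there are a set $S$ of $m/2$ vertices and a map $\psi$ sending each hyperedge $f$ to a vertex of $f\cap S$, such that each vertex receives at most $(1+\eta)2h/m$ hyperedges.*
- *No: any $m/2$ vertices meet at most $(7/8+\eta)h$ hyperedges.*

Throughout, $0<\eta\le1/10$ and $x^+=\max(x,0)$.

## 4 Warmup: Ratios Between 1:1 and 1:2

Take an instance of Fact 1. By replicating elements we may assume $k\le\eta N$. Let $a_u$ be the number of sets that avoid the element $u$. We may also assume that $m\ge k$ and that $a_u\ge k-1$ for all $u$, since otherwise the instance is visibly not a Yes instance.

The colors are red, one color for each $u\in U$, and $L=\lceil100N/\eta\rceil$ *padding* colors. The vertices are as follows.

- For each set $A_i$ there is a core $K_i$. It has one red vertex, one vertex of each color $u\in A_i$, and two vertices of every other non-red color.
- There are $k$ loose red vertices, and one loose vertex of each color $u\in U$.

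A pair is positive exactly when it lies within a core. All cores have the same size $s=1+2(N+L)-N/k\ge L$. There are $m+k$ red vertices, $m+a_u+1$ vertices of color $u$, and $2m$ vertices of each padding color. Hence $V$ is fair.

Each core is fair by itself, but the loose red vertices must go somewhere. A core that takes one becomes short of exactly the colors in its set. The first shortage of a color can be met by the loose vertex. Every further shortage requires a vertex from another core. In terms of linear cost,
$$\text{a loose vertex pays } s \text{ in any } C_i,\qquad\text{a displaced core vertex pays } 2s \text{ in any } C_i.\tag{1}$$

### 4.1 Analysis

**Lemma 3.** *In the Yes case there is an $\eta$-tidy fair clustering of cost at most $(1+2\eta)Ns$.*

*Proof.* For each set $A_i$ of the partition, add to $K_i$ one loose red vertex and the loose vertices with colors in $A_i$. This cluster has two vertices of every color. The other cores form clusters by themselves. All loose vertices are used, and the clustering is fair.

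By (1) and Lemma 1, the cost is at most
$$(N+k)s+(N+k)^2\le(1+2\eta)Ns\le\eta s^2.$$
All cluster sizes lie between $s$ and $s+N+1\le(1+\eta)s$. ∎

**Lemma 4.** *In the No case every lower-fair clustering costs at least $(1+2/e-3\eta)Ns$.*

*Proof.* We may assume that the cost is at most $2Ns\le s^2/100$. Lemma 2 gives clusters $C_1,\dots,C_m$ with at most $8N$ displaced core vertices. Hence $|M|\le10N<L$, which has two consequences.

- There are no other clusters. Any other cluster lies inside $M$, so it misses a padding color.
- No $C_i$ has three or more red vertices. Otherwise it would need a displaced vertex of every padding color.

There are $m+k$ red vertices, so we can fix a set $I$ of $k$ indices whose clusters have two red vertices each.

Let $d_u$ be the number of $i\in I$ with $u\in A_i$. Each such $C_i$ needs two vertices of color $u$, and $K_i$ has only one. So at least $d_u$ vertices of color $u$ are displaced, and at least $(d_u-1)^+$ of them are core vertices. By (1),
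$$\operatorname{lin}\ge\sum_{u\in U}\big(s+2s\,(d_u-1)^+\big).$$
Since $\sum_u d_u=k\cdot N/k=N$, we have
$$\sum_u(d_u-1)^+=N-\Big|\bigcup_{i\in I}A_i\Big|\ge(1/e-\eta)N.$$
Thus $\operatorname{lin}\ge(1+2/e-2\eta)Ns$. Finally $|M|^2\le100N^2\le\eta Ns$, and Lemma 1 gives the claim. ∎

The ratio of the two bounds tends to $1+2/e$ as $\eta\to0$. This proves Theorem 1 for the range $[1,2]$.

**Note:** Lemma 4 only uses that each cluster $C$ has a red vertex and at least $\min(n_0(C),3)$ vertices of each other color. This already follows from $n_0(C)\ge1$ and $n_j(C)>\frac23n_0(C)$. So the bound also holds for algorithms that may fall short of the lower bounds by any fraction less than one third.

## 5 Generalization

We extend the reduction to all ranges in Section 5.1, treat two colors in Section 5.2, and give the matching algorithm in Section 5.3.

### 5.1 Ratios Between 1:p and 1:q

Let $p<q$. We use $L=\lceil100pN/\eta\rceil$ padding colors and change the counts as follows.

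- The core $K_i$ has $p$ red vertices, $p^2$ vertices of each color $u\in A_i$, and $p(p+1)$ vertices of every other non-red color.
- There are $k$ loose red vertices, and $p$ loose vertices of each color $u\in U$.

The cores again have a common size $s\ge L$, and (1) holds. Each core is fair because $p(p+1)\le qp$. There are $mp+k$ red vertices, $p(mp+a_u+1)$ vertices of color $u$, and $p(mp+m)$ vertices of each padding color. The last two numbers lie between $p(mp+k)$ and $q(mp+k)$, so $V$ is fair.

**Yes case:** For each set $A_i$ of the partition, add to $K_i$ one loose red vertex and all loose vertices with colors in $A_i$. The resulting cluster has $p+1$ red vertices and $p(p+1)$ vertices of every other color, so it is fair. The cost is at most
$$(pN+k)s+(pN+k)^2\le(1+2\eta)pNs\le\eta s^2.$$
Cluster sizes lie in $[s,s+pN+1]$, so the clustering is $\eta$-tidy.

**No case:** Take a lower-fair clustering of cost at most $2pNs$. Lemma 2 gives $|M|\le10pN<L$. As before, the padding colors rule out clusters other than $C_1,\dots,C_m$, and they rule out clusters with $p+2$ or more red vertices.

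So some $k$ clusters have $p+1$ red vertices each. Such a cluster $C_i$ contains at least $p$ displaced vertices of each color in $A_i$. Defining $d_u$ as before, we get
$$\operatorname{lin}\ge\sum_u\big(ps+2ps(d_u-1)^+\big)\ge(1+2/e-2\eta)pNs.$$
Since $|M|^2\le\eta pNs$, the cost is at least $(1+2/e-3\eta)pNs$.

This completes the proof of Theorem 1. Taking $\eta\le\delta$ also proves the last sentence of Theorem 3.

### 5.2 Two Colors with Ratio 1:p

With two colors we encode the instance in the edges. Take a hypergraph on $[m]$ from Fact 2. By repeating all hyperedges equally often, we may assume that $p=2h/m$ is an integer and that $m\le\eta h$. Let $t=\lceil200h/\eta\rceil$ and $s=t(p+1)$.

- Each $i\in[m]$ gets a core $K_i$, a positive clique with $t$ red and $tp$ blue vertices.
- Each hyperedge $f$ becomes a loose blue vertex, joined positively to all vertices of the three cores $K_i$ with $i\in f$.
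- There are $m/2$ loose red vertices.

All other pairs are negative. The global ratio is $1:p$. For a hyperedge $f$, the cost $c_f(i)$ is $2s$ if $i\in f$, is $3s$ if $i=\bot$, and is $4s$ otherwise.

In the Yes case, give each core $K_i$ with $i\in S$ one loose red vertex and as many hyperedges of $\psi^{-1}(i)$ as possible, up to $p$. At most $\eta h$ hyperedges remain. Distribute them so that each of these cores receives exactly $p$ in total. This clustering is fair, and it has $\operatorname{lin}\le(2h+2\eta h+m/2)s$ and $|M|\le2h$. Its cost is therefore at most $(2+4\eta)hs$.

**Lemma 5.** *In the No case every fair clustering costs at least $\big(3-\frac4{3\sqrt3}-17\eta\big)hs$.*

*Proof.* We may assume that the cost is at most $3hs\le s^2/100$. Lemma 2 gives clusters $C_1,\dots,C_m$ with $|M|\le14h$, so $|M|^2\le\eta hs$. This time other clusters may exist.

Let $\mathrm{in}_i$ and $\mathrm{out}_i$ count the blue vertices of $C_i\setminus K_i$ and of $K_i\setminus C_i$. Let $g_i\le\mathrm{in}_i$ count the hyperedges $f\in C_i$ with $i\in f$. A displaced core vertex pays $s$ for leaving its core, and another $s$ if it enters some $C_i$. Summing over the blue vertices gives
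$$\operatorname{lin}/s\ge3h+\sum_i(\mathrm{in}_i+\mathrm{out}_i-2g_i).\tag{2}$$

By fairness, $\mathrm{in}_i-\mathrm{out}_i$ is a multiple of $p$. Let $I$ be the set of indices where it is positive. Write $|I|=\mu m$, and suppose $I$ meets $\gamma h$ hyperedges. The terms of (2) with $i\in I$ sum to at least $p\mu m-2\gamma h=(2\mu-2\gamma)h$. Each other term is at least $\mathrm{out}_i-\mathrm{in}_i\ge0$.

**Case 1: $\mu\le1/2$.** Extend $I$ uniformly at random to a set of size $m/2$. A hyperedge missed by $I$ is still missed with probability at most $(2(1-\mu))^{-3}$. Every extension misses at least $(1/8-\eta)h$ hyperedges, so $1-\gamma\ge(1-8\eta)(1-\mu)^3$. Therefore
$$\frac{\operatorname{lin}}{hs}\ge3+2\mu-2\gamma\ge1+2\mu+2(1-\mu)^3-16\eta\ge3-\frac4{3\sqrt3}-16\eta,$$
where the minimum is attained at $1-\mu=1/\sqrt3$.

**Case 2: $\mu>1/2$.** There are only $h$ loose blue vertices, so $\sum_i(\mathrm{in}_i-\mathrm{out}_i)\le h$. Hence the terms of (2) with $i\notin I$ sum to at least $(2\mu-1)h$. A random subset of $I$ of size $m/2$ meets each hyperedge met by $I$ with probability at least $1/(2\mu)$, so $\gamma\le2\mu(7/8+\eta)$. Therefore
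$$\frac{\operatorname{lin}}{hs}\ge2+4\mu-2\gamma\ge2+\frac\mu2-4\eta\ge\frac94-4\eta,$$
which exceeds the bound of Case 1.

In both cases Lemma 1 finishes the proof. ∎

Letting $\eta\to0$ completes the proof of Theorem 2.

### 5.3 Tightness

We first minimize the linear cost when the cores are given. Suppose all core sizes lie in $[a,b]$ with $a>0$. The triangle inequality for symmetric differences gives, for distinct $i,i'\in[m]$,
$$c_v(i)+c_v(i')\ge2a,\qquad|c_v(i)-c_v(i')|\le2b.\tag{3}$$
Call $\sigma:V\to[m]$ *feasible* if every $\sigma^{-1}(i)$ is lower-fair. Put $T=|V_0|$ and $p_0=1$. Since $V$ is fair, a feasible $\sigma$ exists whenever $1\le m\le T$.

**Lemma 6.** *If $1\le m\le T$, a randomized polynomial-time algorithm finds a feasible $\sigma$ whose expected linear cost is at most $1+\frac2e+\frac{2(b-a)}a$ times the minimum.*

*Proof.* **Step 1: Fixed red counts.** Let $\beta_v=\min_{i\in[m]}c_v(i)$. Given a vector $t$ of $m$ positive integers, give core $i$ exactly $p_jt_i$ *slots* of each color $j\ge0$. Consider matchings of vertices to slots of their own color, with the following charges:

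- a vertex matched to a slot of core $i$ pays $c_v(i)$;
- an unmatched vertex pays $\beta_v$;
- an empty slot pays $2b$.

Let $F(t)$ be the least total charge. Then
$$F(t)=\sum_v\beta_v+2b\sum_{i,j}p_jt_i-\nu(t),$$
where $\nu(t)$ is the maximum weight of a matching under the weights $2b+\beta_v-c_v(i)$. These weights are nonnegative by (3).

Suppose $\sum_it_i=T$. Since $|V_j|\ge p_jT$, some optimal matching fills every slot, and in particular it matches every red vertex. Sending the unmatched vertices to their cheapest cores gives a feasible $\sigma$ with linear cost $F(t)$. It remains to choose $t$.

**Step 2: A relaxation.** Solve the following linear program, in which $\tau$ ranges over $1,\dots,T$:
$$\begin{aligned}
\min\ &\sum_{v,i,\tau}c_v(i)\,x_{vi\tau}\\
\text{s.t. }&\sum_\tau z_{i\tau}=1\ \ \forall i,\qquad\sum_{i,\tau}\tau z_{i\tau}=T,\qquad\sum_{i,\tau}x_{vi\tau}=1\ \ \forall v,\\
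&0\le x_{vi\tau}\le z_{i\tau}\ \ \forall v,i,\tau,\qquad\sum_{v\in V_j}x_{vi\tau}\ge p_j\tau z_{i\tau}\ \ \forall i,j,\tau.
\end{aligned}$$
Every feasible $\sigma$ gives a solution of the same cost, with $z_{i\tau}$ indicating that cluster $i$ has $\tau$ red vertices. For an optimal solution, write $x_{vi}=\sum_\tau x_{vi\tau}$ and $\lambda_v=\sum_ix_{vi}c_v(i)$.

**Step 3: Independent sampling.** For the analysis only, draw each $t_i$ independently with $\Pr[t_i=\tau]=z_{i\tau}$. Given $t_i=\tau$, let core $i$ *claim* a random set of vertices. The set contains each $v$ with probability $x_{vi\tau}/z_{i\tau}$, and it always contains at least $p_j\tau$ vertices of each color $j$. Such a distribution exists because the polytope $\{w\in[0,1]^{V_j}:\sum_vw_v\ge p_j\tau\}$ is integral. Different cores act independently.

Let $Q_v$ be the set of cores that claim $v$. Give each claimed vertex to its cheapest claimant, and let each core fill as many slots as it can with the vertices it won. The number of empty slots is at most the number of lost claims.

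If core $i$ loses $v$, then $\beta_v$ is attained at some core other than $i$. By (3) we then have $2b\le c_v(i)+\beta_v+2(b-a)$. Consequently
$$F(t)\le\sum_v\Big(\sum_{i\in Q_v}c_v(i)+\big(\beta_v+2(b-a)\big)(|Q_v|-1)^++\beta_v\,\mathbf 1[Q_v=\emptyset]\Big).$$

Let $\pi_v=\Pr[Q_v=\emptyset]=\prod_i(1-x_{vi})\le1/e$. Since $\mathbb E|Q_v|=1$, we also have $\mathbb E(|Q_v|-1)^+=\pi_v$. Clearly $\beta_v\le\lambda_v$. If $i^*$ is a cheapest core for $v$, then by (3) every other core costs at least $a$, so $\lambda_v\ge a(1-x_{vi^*})\ge a\pi_v$. Hence
$$\mathbb E\,F(t)\le\sum_v\big(\lambda_v+2\pi_v\beta_v+2(b-a)\pi_v\big)\le\Big(1+\frac2e+\frac{2(b-a)}a\Big)\sum_v\lambda_v.\tag{4}$$

**Step 4: Keeping the sum equal to $T$.** The maximum weight of a bipartite matching is a submodular function of the set of available nodes on one side (Shapley [25]). We apply this to the slots. It shows that the increment of $F$ in any coordinate is nondecreasing in every coordinate, including that coordinate itself.

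For $y\in[1,T]^m$, let $\tilde F(y)$ be the expectation of $F$ when each $y_i$ is rounded independently to $\lfloor y_i\rfloor$ or $\lceil y_i\rceil$ with mean $y_i$. Start from $y_i=\sum_\tau\tau z_{i\tau}$. The piecewise linear interpolation of $F$ in any one coordinate is convex. Jensen's inequality, applied one coordinate at a time, shows that $\tilde F(y)$ is at most the left side of (4).

If $y$ is not integral, it has two fractional coordinates, because $\sum_iy_i=T$. Consider the line on which one of them rises and the other falls at the same rate. Move along it, in a random direction, until one of the two becomes an integer. Choose the probabilities so that the expected move is zero.

Within a unit cell, $\tilde F$ is multilinear with nonnegative mixed derivatives, so it is concave along this line. The move therefore does not increase $\tilde F$ in expectation. After at most $m$ moves we reach a vector of positive integers with sum $T$, and we apply Step 1 to it. ∎

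Algorithm 1 finds the cores and calls Lemma 6.

> **Algorithm 1: Lower-Fair Correlation Clustering** (parameter $\theta=\delta^{1/3}$)
>
> 1. Compute a $4$-approximate unconstrained clustering $\mathcal D$ by [13].
> 2. For $s=1,\dots,n$:
>    - (a) Take the clusters of $\mathcal D$ of size at least $s/2$. Remove from them every vertex that lies in more than $\theta s$ disagreements of $\mathcal D$. Call the results $K_1,\dots,K_m$. Skip this $s$ if one of them is empty or if $m\notin[1,T]$.
>    - (b) Flip labels inside $K$ to make the cores perfect. Compute the costs $c_v(i)$ in the resulting graph $G'$.
>    - (c) Run the algorithm of Lemma 6 independently $\lceil n/\theta\rceil$ times, and record the outputs.
> 3. Return the cheapest clustering in $G$ among $\{V\}$ and those recorded.

For the right value of $s$, the cores nearly coincide with the tidy clustering, and passing between true and linear cost loses only a factor $1+O(\theta)$. Appendix A gives this calculation and completes the proof of Theorem 3.

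**Note:** For the kind of instance built in Theorem 1, the condition $p<q$ is essential. Suppose the positive edges form disjoint cliques and all ratios are exact. The cores of Algorithm 1 are then whole cliques, and $\operatorname{lin}=\sum_i|K_i|\,|C_i\triangle K_i|$. For given red counts $t$, its minimum is
$$\sum_i|K_i|\sum_{j\ge0}|p_jt_i-n_j(K_i)|.$$
Dynamic programming minimizes this exactly subject to $\sum_it_i=T$. Using it in place of Lemma 6 turns the factor in Theorem 3 into $1+\varepsilon$. So on disjoint cliques with a tidy solution, relaxing the ratio $p$ to the range $[p,p+1]$ raises the best factor from $1+\varepsilon$ to at least $1+2/e$.

## 6 Conclusions

With many colors, no polynomial-time algorithm for the range model of [3] beats $1+2/e$ unless $\mathrm P=\mathrm{NP}$. The difficulty lies in deciding how many red vertices each cluster receives, and it persists when the graph is already perfectly clustered. For tidy solutions and lower-bound constraints, the constant is exact.

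Two questions remain open. Is $1+2/e$ achievable on all instances, or at least on all disjoint unions of cliques? Is the exact model also strictly harder than unconstrained correlation clustering? The constant of Theorem 2 is too small to decide the latter.

## References

1. F. Adriaens. CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291.
2. A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
3. S. Ahmadi, S. Galhotra, B. Saha, R. Schwartz. Fair correlation clustering. arXiv:2002.03508.
4. S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Fair correlation clustering. AISTATS 2020.
5. S. Ahmadian, M. Negahbani. Improved approximation for fair correlation clustering. arXiv:2206.05050.
6. S. Azizeddin, E. Kipouridis, N. Varma. Constrained correlation clustering: towards optimality. arXiv:2608.05700.
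7. N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.
8. G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
9. N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster LP for correlation clustering. STOC 2024; arXiv:2404.17509.
10. K. Casel, T. Friedrich, M. Schirneck, S. Wietheger. Fair correlation clustering in forests. arXiv:2302.11295.
11. D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen, R. Nobahari. Towards fair representation: clustering and consensus. COLT 2025.
12. D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: algorithms and applications. AAAI 2026; arXiv:2511.11539.
13. M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 2005.
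14. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.
15. V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP 2019.
16. V. Cohen-Addad, Karthik C. S., E. Lee. Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. SODA 2022.
17. Correlation clustering beyond the integrality gap of the cluster LP. Preprint, arXiv:2612.40007.
18. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
19. Z. Friggstad, R. Mousavi. Fair correlation clustering with global and local guarantees. WADS 2021.
20. D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
21. S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.
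22. K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. STOC 2002.
23. Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou. On approximability of $\ell_2^2$ min-sum clustering. arXiv:2412.03332.
24. R. Schwartz, R. Zats. Fair correlation clustering in general graphs. APPROX 2022.
25. L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.*, 1962.

## A Supplementary Material

### A.1 Proof of Theorem 3

The hardness claim was proved in Section 5.1. Lemma 6, whose last step is pipage rounding in the form used in [8], handles the linear cost. It remains to relate the linear cost to the true cost.

Every candidate in Algorithm 1 is lower-fair. Let $\mathcal P=\{P_1,\dots,P_m\}$ be a $\delta$-tidy lower-fair clustering with smallest cluster size $s$ and cost $W\le\theta^3s^2$. We analyze the iteration that uses this $s$. We take $\theta$ sufficiently small, and all constants hidden in $O(\cdot)$ are absolute.

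**The cores are close to $\mathcal P$.** The clustering $\mathcal D$ costs at most $4W$, so it differs from $\mathcal P$ on at most $5W\le s^2/100$ pairs. Lemma 2, applied to the sets $P_i$, gives distinct clusters $D_1,\dots,D_m$ of $\mathcal D$ with
$$\sum_i|P_i\setminus D_i|\le20W/s<s/2.$$
Every other cluster of $\mathcal D$ lies inside $\bigcup_i(P_i\setminus D_i)$. So step (a) selects exactly $D_1,\dots,D_m$, and it removes at most $8W/(\theta s)$ vertices from them.

Index the cores so that $K_i\subseteq D_i$. With designated clusters $P_1,\dots,P_m$, the clustering $\mathcal P$ has at most $R=28W/(\theta s)$ displaced vertices. These include all loose vertices and each set $K_i\triangle P_i$. Moreover
$$R\le28\theta^2s,\qquad R^2\le784\,\theta W.$$
Hence the core sizes lie in an interval $[a,b]$ with $a\ge s/2$ and $(b-a)/a=O(\theta^2)$. Each $P_i$ has a red vertex, so $m\le T$ and the iteration is not skipped.

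**True cost and linear cost.** Let $W_0$ be the number of pairs flipped in step (b). Each of them is a disagreement of $\mathcal D$, so each core vertex lies in at most $\theta s$ of them.

Consider any $\sigma:V\to[m]$, with displaced set $M$. A flipped pair with no displaced end is a disagreement in $G$ and not in $G'$. Therefore
$$|\operatorname{cost}_G(\sigma)-W_0-\operatorname{cost}_{G'}(\sigma)|\le2\theta s\,|M\cap K|.$$
A displaced core vertex pays at least $2a\ge s$, so $|M\cap K|\le\operatorname{lin}(\sigma)/s$. Together with Lemma 1 this gives
$$|\operatorname{cost}_G(\sigma)-W_0-\operatorname{lin}(\sigma)|\le2\theta\operatorname{lin}(\sigma)+|M|^2.\tag{5}$$
For $\mathcal P$ we have $|M|^2\le R^2=O(\theta W)$, so (5) yields
$$W_0+\operatorname{lin}(\mathcal P)\le(1+O(\theta))W.\tag{6}$$

**The output.** The clustering $\mathcal P$ is a feasible assignment. By Markov's inequality, one run of Lemma 6 exceeds $1+\theta$ times its guarantee with probability at most $1/(1+\theta)$. All runs do so with probability at most $(1+\theta)^{-n/\theta}\le2^{-n}$. Otherwise some recorded $\sigma$ satisfies
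$$\operatorname{lin}(\sigma)\le(1+2/e+O(\theta))\operatorname{lin}(\mathcal P)=O(W).$$
Its displaced set has size at most $R+\operatorname{lin}(\sigma)/s=O(W/(\theta s))$, so $|M|^2=O(\theta W)$. By (5) and (6),
$$\operatorname{cost}_G(\sigma)\le W_0+(1+2/e+O(\theta))\operatorname{lin}(\mathcal P)+O(\theta W)\le(1+2/e+O(\theta))W.$$
Choosing $\theta$ small enough in terms of $\varepsilon$ completes the proof of Theorem 3. ∎
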